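# Oblivious Load-Balancing for Sparse Traffic in Satellite Networks with Periodic Link Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a large four-link torus with at most $k$ active source-destination pairs, the best oblivious routing is known to exceed the cut-based lower bound on link load by a factor of $\sqrt2$. We ask whether this gap is a property of two dimensions or only of the four-link grid. We consider any fixed, connected, periodic pattern of full-duplex links on an $N\times N$ torus, with splittable flows, as $k\to\infty$ and $k/N^2\to0$. When every node has the same jumps $\pm v_j$, with capacities $c_j$, we show that the optimal oblivious load is $\sqrt{2k}/(2\Gamma)+O(1)$. Here $\Gamma$ is the minimum of $\sum_jc_j\lambda_j$ over $\lambda\ge0$ with $\lambda_i\lambda_j\ge|\det(v_i,v_j)|$. For these networks the gap lies between $\sqrt2$ and $\sqrt{8/3}$. It equals $\sqrt2$ only when the jumps use two directions, and the triangular grid with equal capacities attains $\sqrt{8/3}$. For patterns with several kinds of nodes, the gap lies between $\sqrt2$ and $\sqrt\pi$, and the unit-capacity honeycomb has optimal load asymptotic to $\sqrt{k/3}$. We also show that non-oblivious routing comes within a factor $1.172$ of the cut bound. Hence obliviousness costs more than 20% in every such network.

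**Index Terms:** satellite networks, oblivious routing, sparse traffic, periodic networks, convex geometry

## I. Introduction

A satellite operator must decide which intersatellite links to establish and how to route over them. Both decisions are usually made before the traffic is known. The links typically follow a pattern that repeats across the constellation, and the four-link grid is only one candidate. Other repeating patterns have been proposed to shorten paths [2], [3], and three-link patterns to reduce cost [3]. To compare patterns, one needs to know the load that each can guarantee with predetermined, or *oblivious*, routes.

Oblivious load-balancing goes back to Valiant [4]. Every undirected network has an oblivious routing whose load is within a logarithmic factor of the optimum for each traffic matrix [5]. For a given network and traffic polytope, the best oblivious routing can be computed by linear programming [6], [7]. These results do not give a formula for the load in terms of the link pattern.

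Ramakanth and Modiano [1] found such a formula for the four-link torus under *sparse* traffic, in which at most $k$ nodes send and at most $k$ receive. With capacities $c_1,c_2$ in the two directions, the optimal load is about $\sqrt{2k}/(4\sqrt{c_1c_2})$. For equal capacities they observed that this is $\sqrt2$ times the cut-based lower bound, and the same ratio holds for all $c_1,c_2$. We ask whether it survives a change of link pattern.

It does not, but it can move only within a narrow range. Our results concern a fixed connected pattern, with $k\to\infty$ and $k/N^2\to0$.

1. For every *jump network*, in which all nodes have the same link vectors, we determine the optimal oblivious load up to an additive constant (Theorems 1 and 2). It is achieved by dividing the capacity among several four-link grids.
2. For jump networks, the gap to the cut bound lies in $[\sqrt2,\sqrt{8/3}]$. We characterize the networks at both ends (Theorem 3).
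3. For all periodic networks, the gap lies in $[\sqrt2,\sqrt\pi]$ (Theorem 4). We also determine the asymptotic load of the unit-capacity honeycomb (Theorem 5).
4. In [1], the worst-case non-oblivious load is bounded only from below, so the gap there does not yet separate oblivious from non-oblivious routing. We prove a separation by a factor of at least $(1+\sqrt2)/2$ in every periodic network, including the four-link torus (Corollary 1).

Our lower bound extends the Split-Diamond argument of [1], and our routing extends its Local Load-Balancing (LLB) scheme. For jump networks with unit capacities, the isoperimetric problem behind the cut bound was solved by Barber and Erde [8].

Section II gives the model, and Section III develops preliminary bounds. Sections IV and V give matching lower and upper bounds for jump networks, and Section VI determines the range of the gap. Section VII treats general periodic networks. Section VIII gives examples, and Section IX concludes. Proofs not given in the text are in the appendices.

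## II. Model and Problem Formulation

### A. Network Model and Notation

A *link pattern* has $m$ node classes and $n$ link types. Type $j$ is specified by two classes $a_j,b_j$, a vector $v_j\in\mathbb Z^2$ and a capacity $c_j>0$.

The infinite network $G$ has a node $(x,a)$ for every *cell* $x\in\mathbb Z^2$ and every class $a$. For every $x$ and $j$, it has a link from $(x,a_j)$ to $(x+v_j,b_j)$ and a link in the reverse direction. Both have type $j$ and capacity $c_j$. We assume that $G$ is connected. The *periodic network* $G_N$, with node set $V$, is obtained by reducing cells modulo $N$.

We write $\bar e$ for the reverse of a link $e$. The set of links leaving a node set $X$ is $\partial X$, and their total capacity is $c(\partial X)$. The area of a planar set $K$ is $|K|$.

A *jump network* has $m=1$, so each node $x$ is linked to $x\pm v_j$ for nonzero jumps $v_1,\dots,v_n$. The torus of [1] has jumps $(1,0)$ and $(0,1)$.

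### B. Routing Policy and Sparse Traffic

A routing policy $f$ assigns a nonnegative unit flow $f^{s,t}$ from $s$ to $t$ to each ordered pair of distinct nodes. Under a traffic matrix $d$, its load is
$$\mathrm{MaxLoad}(f,d)=\max_e\frac1{c_e}\sum_{s,t}d_{s,t}f^{s,t}_e .$$

For a positive integer $k$, the class $\mathcal D_k$ consists of the nonnegative matrices with row and column sums at most $1$ and total at most $k$. Its vertices are matchings with at most $k$ pairs. Worst cases over $\mathcal D_k$ therefore coincide with worst cases over traffic having at most $k$ sources and $k$ sinks, as in [1].

### C. Problem Formulation

The optimal oblivious and non-oblivious worst-case loads are
$$\theta^*=\min_f\max_{d\in\mathcal D_k}\mathrm{MaxLoad}(f,d),\qquad 
\theta^\circ=\max_{d\in\mathcal D_k}\min_f\mathrm{MaxLoad}(f,d).$$

The pattern is fixed throughout. Implied constants, and the small constant $\epsilon>0$, may depend on it but not on $k$ or $N$. Unless stated otherwise, $o(1)$ and $\sim$ refer to the *sparse regime* $k\to\infty$, $k/N^2\to0$.

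## III. Preliminary Analysis

### A. Cut-Based Lower Bound

A set $X$ containing at most half of the nodes can be required to export $\min(|X|,k)$ units of traffic. Hence $\theta^*\ge\theta^\circ\ge\kappa(k)$, where
$$\kappa(k)=\max_{0<|X|\le|V|/2}\frac{\min(|X|,k)}{c(\partial X)}.$$
We call $\theta^*/\kappa(k)$ the *gap*.

A *circulation* is a vector $z\in\mathbb R^n$ with $\sum_{j:a_j=a}z_j=\sum_{j:b_j=a}z_j$ for every class $a$. Its *drift* is $\sum_jz_jv_j$. The *flow polygon* $Z$ is the set of drifts of circulations with $|z_j|\le c_j$ for all $j$. It is convex and symmetric about the origin, and it has positive area because $G$ is connected.

For a jump network, put $\Delta_{ij}=|\det(v_i,v_j)|$. Then $Z$ is a Minkowski sum of segments:
$$Z=\sum_jc_j[-v_j,v_j],\qquad |Z|=4\sum_{i<j}c_ic_j\Delta_{ij}.\tag{1}$$

**Lemma 1.** *For every periodic network, $\kappa(k)\sim\frac12\sqrt{mk/|Z|}$ in the sparse regime.*

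This extends the planar case of [8] to capacities and node classes. The proof is in Appendix D.

### B. Non-Oblivious Routing

**Lemma 2.** *For every periodic network, $\theta^\circ\le(4-2\sqrt2+o(1))\,\kappa(k)$ in the sparse regime.*

Thus the cut bound is asymptotically within a factor $1.172$ of the non-oblivious optimum. The proof, in Appendix E, applies the cut bound to the sources, to the sinks and to their union.

### C. Link Prices and Grid Packings

For nonzero vectors $v_j$ spanning the plane and capacities $c_j>0$, define
$$\Gamma=\min\Big\{\sum_jc_j\lambda_j:\ \lambda\ge0,\ \ \lambda_i\lambda_j\ge\Delta_{ij}\ \text{for all } i,j\Big\}.\tag{2}$$
We call the $\lambda_j$ *prices*. The minimum is attained. Feasible prices are positive, because every vector has a non-parallel partner. For any partition of the indices into sets $I$ and $J$, the AM-GM inequality gives
$$\Gamma^2\ge4\sum_{i\in I,\,j\in J}c_ic_j\Delta_{ij}.\tag{3}$$

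**Lemma 3.** *There are $\gamma_{ij}\ge0$ such that*
$$\sum_j\gamma_{ij}=c_i\ \text{ for all } i,\qquad \sum_{i<j}2\sqrt{\gamma_{ij}\gamma_{ji}\Delta_{ij}}=\Gamma,$$
*and such that $\gamma_{ij}>0$ only if $\gamma_{ji}\Delta_{ij}>0$.*

*Proof.* In the variables $\log\lambda_j$, problem (2) has a convex objective and one linear constraint for each non-parallel pair. At an optimum there are therefore Lagrange multipliers $\mu_{ij}=\mu_{ji}\ge0$ with $c_i\lambda_i=\sum_j\mu_{ij}$. They vanish unless $\lambda_i\lambda_j=\Delta_{ij}$. Put $\gamma_{ij}=\mu_{ij}/\lambda_i$. Then $\sqrt{\gamma_{ij}\gamma_{ji}\Delta_{ij}}=\mu_{ij}$, and $\sum_{i<j}2\mu_{ij}=\sum_ic_i\lambda_i=\Gamma$. ∎

Lemma 3 divides a jump network into four-link grids. We formalize this in a way that applies to any periodic network.

A *track* is a walk $P$ in $G$ from some node $(0,a)$ to a node $(v(P),a)$ with $v(P)\ne0$. Let $\nu_j(P)$ count its links of type $j$. A *grid* consists of two tracks $P,P'$ with $\Delta=|\det(v(P),v(P'))|>0$, together with rates $\gamma,\gamma'>0$. A *packing* is a finite list of grids satisfying
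$$\sum_{\text{grids}}\big(\gamma\,\nu_j(P)+\gamma'\nu_j(P')\big)\le c_j\quad\text{for all } j.\tag{4}$$
Its *value* is $\Lambda=\sum_{\text{grids}}2\sqrt{\gamma\gamma'\Delta}$. Taking single links as tracks, Lemma 3 gives every jump network a packing of value $\Gamma$.

## IV. Worst-Case Load Lower Bound

Consider a jump network with optimal prices $\lambda$. These prices define a norm
$$\|x\|=\max_j\frac{|\det(x,v_j)|}{\lambda_j},\tag{5}$$
and the constraints of (2) say exactly that $\|v_j\|\le\lambda_j$ for all $j$.

Let $t^*=(\lfloor N/2\rfloor,\lfloor N/2\rfloor)$. For a radius $r$ that is small compared with $N$, define on the torus
$$\phi(x)=(r-\|x\|)_+,\qquad \Phi(x)=\phi(x)-\phi(x-t^*).$$
To each link $e=(x,y)$ of type $j$ we associate the traffic matrix
$$d^{\,e}_{s,s+t^*}=\frac{\big(\Phi(x-s)-\Phi(y-s)\big)_+}{\lambda_j},\tag{6}$$
with all other entries zero. Like the Split-Diamond traffic of [1], it places one cluster of sources and one cluster of sinks next to $e$. Here the prices determine the shapes of the clusters.

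**Theorem 1.** *For every jump network and $1\le k\le\epsilon N^2$,*
$$\theta^*\ge\frac{\sqrt{2k}}{2\Gamma}-O(1).$$

The proof shows that all the matrices (6) belong to $\mathcal D_k$ for some $r=\sqrt{k/2}-O(1)$. It then averages their loads using flow conservation. The details are in Appendix A.

## V. Optimal Oblivious Routing for Sparse Traffic

We first describe how a single terminal spreads its traffic in the infinite network. We then convert this description into routes on the torus.

An *escape plan* gives, for each class $a$, a random infinite walk in $G$ that starts at $(0,a)$ and leaves every finite set. It also gives *shared rates* $\tau_j\ge0$ and functions $U_a\ge0$ on links. We require that the walk from $(0,a)$ traverse each link $e$ of type $j$ at most $\tau_j+U_a(e)$ times in expectation. The *private totals* of the plan are
$$W_j=\sum_a\ \sum_{e\text{ of type }j}U_a(e),$$
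where links of both directions are counted.

**Lemma 4.** *Every link pattern has a constant $\delta>0$ with the following property. If an escape plan has $\tau_j\ge1/(\delta N)$ for all $j$, then some oblivious routing on $G_N$ puts at most $k\tau_j+W_j$ units on each link of type $j$, for every $d\in\mathcal D_k$.*

Each route is found by one maximum-flow computation. The split into shared and per-terminal terms mirrors the dual variables in the linear programs of [6], [7].

Our plans are mixtures of *combs*. Let $P,P'$ be the tracks of a grid, with $v=v(P)$ and $v'=v(P')$. Given $L>0$, let $2R+1$ be the least odd integer that is at least $L$. The comb $(P,P',L)$ is the following random walk.

- *First phase:* Move along a fixed path to the start of $P$. Choose $p$ uniformly from $\{-R,\dots,R\}$, and follow translates of $P$ to the cell $pv$, going backwards if $p<0$.
- *Second phase:* Choose $y$ uniformly from a fixed set of $\Delta$ coset representatives of $\mathbb Zv+\mathbb Zv'$ in $\mathbb Z^2$. Follow a path of bounded length to the node of cell $pv+y$ in the starting class of $P'$.
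- *Third phase:* Follow translates of $P'$ forever, forwards or backwards with equal probability.

Now take a packing of value $\Lambda$. For each of its grids, put $\mu=\sqrt{\gamma\gamma'\Delta}$ and use each of the two combs
$$\Big(P,\,P',\,\frac{\gamma}{\mu}\sqrt{2k/m}\Big),\qquad\Big(P',\,P,\,\frac{\gamma'}{\mu}\sqrt{2k/m}\Big)\tag{7}$$
with probability $\mu/\Lambda$. We call the routing obtained from Lemma 4 *Comb Load-Balancing* (CLB). On the four-link torus with equal capacities, the first phases reproduce the stem of LLB up to rounding.

**Theorem 2.** *Fix a periodic network and a packing of value $\Lambda>0$. For $1\le k\le\epsilon N^2$, CLB has load at most $\sqrt{2mk}/(2\Lambda)+O(1)$ for every $d\in\mathcal D_k$. The constants may depend on the packing. In particular, for every jump network and $1\le k\le\epsilon N^2$,*
$$\theta^*=\frac{\sqrt{2k}}{2\Gamma}+O(1).\tag{8}$$

Lemma 4 and Theorem 2 are proved in Appendix B. For the four-link torus, $\Gamma=2\sqrt{c_1c_2}$, and (8) recovers the formula of [1].

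## VI. The Gap to the Cut-Based Bound

By Lemma 1 and (8), the gap of a jump network converges to $\sqrt{2|Z|}/\Gamma$ in the sparse regime. A hexagon is called *affine-regular* if it is an affine image of a regular hexagon.

**Theorem 3.** *For every jump network,*
$$\sqrt2\ \le\ \frac{\sqrt{2|Z|}}{\Gamma}\ \le\ \sqrt{\frac83}.$$
*(a) Equality holds on the left if and only if the jumps lie in two directions.*

*(b) Equality holds on the right if and only if $Z$ is an affine-regular hexagon.*

When the jumps are pairwise non-parallel, the condition in (b) means that there are three jumps and $\pm c_1v_1\pm c_2v_2\pm c_3v_3=0$ for some choice of signs.

The left inequality is the Brunn–Minkowski inequality, applied to the grids of Lemma 3. The right one comes from Gołąb's theorem that the unit circle of a normed plane has length at least $6$ in its own norm. The proof is in Appendix C.

## VII. Extension to General Periodic Networks

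### A. Bounds for Every Pattern

With several node classes, a track usually consists of several links, and tracks in different directions compete for the same capacity. We do not have an exact formula in this generality. The gap nevertheless stays between absolute constants, however complicated the pattern is.

**Theorem 4.** *For every periodic network, in the sparse regime,*
$$\sqrt2-o(1)\le\frac{\theta^*}{\kappa(k)}\le\sqrt\pi+o(1).$$

The lower bound explains the factor found in [1]. A cluster of $k/2$ sources and a cluster of $k/2$ sinks each force a load of about $\kappa(k)/\sqrt2$. Against fixed routes, they can be placed so that both loads fall on the same link. The upper bound comes from a packing built on a large quadrilateral inside $Z$. The proof is in Appendix F.

Combining Theorem 4 with Lemma 2 and $\theta^\circ\ge\kappa(k)$ gives the following.

**Corollary 1.** *For every periodic network, in the sparse regime,*
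$$\frac{1+\sqrt2}{2}-o(1)\le\frac{\theta^*}{\theta^\circ}\le\sqrt\pi+o(1).$$

### B. The Honeycomb

The honeycomb has a black class and a white class. Its three link types go from black to white, with vectors $v_1=(0,0)$, $v_2=(1,0)$ and $v_3=(0,1)$. With unit capacities, $Z=\{x:|x_1|,|x_2|,|x_1+x_2|\le1\}$. Hence $|Z|=3$ and $\kappa(k)\sim\sqrt{k/6}$.

**Theorem 5.** *For the honeycomb with unit capacities, $\theta^*\sim\sqrt{k/3}$ in the sparse regime.*

The proof, in Appendix G, uses a plan in which walks in different directions draw on the same shared rate.

## VIII. Numerical Results

The table evaluates our formulas for four patterns with unit capacities. All entries are limits in the sparse regime. The triangular grid adds the jump $(1,1)$ to the square grid, and the king grid also adds $(1,-1)$.

| Pattern | Links per node | $\Gamma$ | $\theta^*/\sqrt k$ | $\kappa(k)/\sqrt k$ | Gap |
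|---|---|---|---|---|---|
| Honeycomb | 3 | n/a | 0.577 | 0.408 | 1.414 |
| Square | 4 | $2$ | 0.354 | 0.250 | 1.414 |
| Triangular | 6 | $3$ | 0.236 | 0.144 | 1.633 |
| King | 8 | $2+2\sqrt2$ | 0.146 | 0.094 | 1.550 |

For the king grid, (2) forces $\lambda_1+\lambda_2\ge2$ and $\lambda_3+\lambda_4\ge2\sqrt2$. The prices $(1,1,\sqrt2,\sqrt2)$ attain both bounds.

For the triangular grid with capacities $c_1,c_2\le c_3$,
$$\Gamma=\begin{cases}c_1+c_2+c_3, & c_3\le c_1+c_2,\\[2pt] 2\sqrt{c_3(c_1+c_2)}, & c_3\ge c_1+c_2.\end{cases}$$
In the first case, unit prices are optimal, with multiplier $\mu_{12}=(c_1+c_2-c_3)/2$ and its two analogues. In the second, the prices $\lambda_1=\lambda_2=1/\lambda_3=\sqrt{c_3/(c_1+c_2)}$ attain (3).

Consequently, the cut bound can mislead a designer. Suppose a satellite spreads a fixed total capacity equally over the six triangular links instead of the four square links. The cut bound falls by about 13%, while the optimal oblivious load is unchanged to leading order.

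## IX. Conclusion

We determined the optimal oblivious load under sparse traffic for every jump network, up to an additive constant, and asymptotically for the unit-capacity honeycomb. The gap $\sqrt2$ of the four-link torus is the smallest possible among periodic networks. Among jump networks, the largest is $\sqrt{8/3}$.

Two questions remain open. We do not know whether $\sqrt\pi$ in Theorem 4 can be replaced by $\sqrt{8/3}$. We also do not know whether $\theta^\circ\sim\kappa(k)$, even on the four-link torus. Our sharp constants are therefore relative to the cut bound.

## References

[1] R. V. Ramakanth and E. Modiano, "Optimal oblivious load-balancing for sparse traffic in large-scale satellite networks," arXiv:2601.02537, 2026.

[2] D. Bhattacherjee and A. Singla, "Network topology design at 27,000 km/hour," *Proc. ACM CoNEXT*, 2019.

[3] C. Rao and E. Modiano, "Minimum-hop constellation design for low Earth orbit satellite networks," arXiv:2506.11995, 2025.

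[4] L. G. Valiant, "A scheme for fast parallel communication," *SIAM J. Comput.*, vol. 11, 1982.

[5] H. Räcke, "Optimal hierarchical decompositions for congestion minimization in networks," *Proc. ACM STOC*, 2008.

[6] B. Towles, W. J. Dally and S. Boyd, "Throughput-centric routing algorithm design," *Proc. ACM SPAA*, 2003.

[7] D. Applegate and E. Cohen, "Making routing robust to changing traffic demands: algorithms and evaluation," *IEEE/ACM Trans. Netw.*, vol. 14, 2006.

[8] B. Barber and J. Erde, "Isoperimetry in integer lattices," *Discrete Analysis*, 2018, arXiv:1707.04411.

[9] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge Univ. Press, 2014.

[10] S. Gołąb, "Quelques problèmes métriques de la géométrie de Minkowski," *Trav. Acad. Mines Cracovie*, vol. 6, 1932.

[11] J. J. Schäffer, "Inner diameter, perimeter, and girth of spheres," *Math. Ann.*, vol. 173, 1967.

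[12] M. Berezovik and R. Karasev, "Symplectic polarity and Mahler's conjecture," arXiv:2211.14630.

[13] D. Cordero-Erausquin, B. Nazaret and C. Villani, "A mass-transportation approach to sharp Sobolev and Gagliardo–Nirenberg inequalities," *Adv. Math.*, vol. 182, 2004.

[14] E. Sas, "Über eine Extremumeigenschaft der Ellipsen," *Compositio Math.*, vol. 6, 1939.

[15] T. C. Hu, "Multi-commodity network flows," *Oper. Res.*, vol. 11, 1963.

## Appendix A. Proof of the Worst-Case Load Lower Bound

*Proof of Theorem 1.* Let $g_j$ be the greatest common divisor of the coordinates of $v_j$. Put $C=\max_jg_j/\lambda_j$ and $r=\sqrt{k/2}-C$. We may assume $r>0$. For small $\epsilon$, the supports of $\phi$ and $\phi(\cdot-t^*)$ embed in the torus together with their incident links, and no link touches both.

We first show that $d^{\,e}\in\mathcal D_k$. Let $e$ have direction $v=\pm v_j$. Since $\|v\|\le\lambda_j$, every entry of $d^{\,e}$ is at most $1$. Each row and column has at most one nonzero entry, so it remains to bound the total.

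The function $\phi$ is unimodal along each coset of $\mathbb Zv$ in $\mathbb Z^2$. Its total ascent and its total descent along the coset both equal its maximum there. By (5), that maximum is at most $(r-|\det(x,v)|/\lambda_j)_+$, where $x$ is any point of the coset. The determinant takes each value in $g_j\mathbb Z$ on exactly $g_j$ cosets. Summed over all cosets, the ascent and the descent are therefore each at most
$$g_j\sum_{p\in\mathbb Z}\Big(r-\frac{g_j|p|}{\lambda_j}\Big)_+\le g_jr+\lambda_jr^2 .$$
Hence the total of $d^{\,e}$ is at most $2(r^2+Cr)\le k$.

Now let $f$ have worst-case load $\theta$. For a link $e=(x,y)$ of type $j$, the load of $d^{\,e}$ on $e$ gives
$$\sum_sf^{s,s+t^*}_e\big(\Phi(x-s)-\Phi(y-s)\big)\le\lambda_jc_j\theta .$$
Sum over all links. By flow conservation, each $s$ contributes $\Phi(0)-\Phi(t^*)=2r$ on the left. There are $2N^2$ links of each type, so $2rN^2\le2N^2\Gamma\theta$. Thus $\theta\ge r/\Gamma$. ∎

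## Appendix B. Optimality of Comb Load-Balancing

A set $X\subset V$ *lifts* if there is a finite node set $\tilde X$ in $G$ such that reduction modulo $N$ maps $\tilde X$ bijectively onto $X$, and $\partial\tilde X$ bijectively onto $\partial X$.

**Lemma 5.** *There is $\delta>0$ such that, if $\emptyset\ne X\subsetneq V$ and $|\partial X|<\delta N$, then $X$ or its complement lifts.*

*Proof.* Choose an integer $D\ge\max_j\|v_j\|_\infty$ such that any two nodes of $G$ in equal or adjacent cells are joined by a path staying within $\ell_\infty$-distance $D$ of the first. Put $\delta=1/(12D)$. Since $\partial X$ is nonempty, $N>12D$.

The endpoints of $\partial X$ occupy fewer than $N/(6D)$ rows of cells. So some $3D$ consecutive rows contain no endpoint, and likewise some $3D$ consecutive columns. Consider the cross formed by the middle $D$ of these rows and the middle $D$ of these columns. Its nodes are joined to one another by paths that avoid the cut. They therefore lie on one side of it, say outside $X$.

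Then $X$ lies in a square of $(N-D)\times(N-D)$ cells. Copy this square into $\mathbb Z^2$. A link leaving the copied square ends in a cell that reduces into the cross. The copy of $X$ is therefore a lift. ∎

*Proof of Lemma 4.* For a node $s$ of class $a$, translate $U_a$ to $s$ and project it to $G_N$ by summing over preimages. Call the result $U_s$. For the pair $(s,t)$, give each link $e$ of type $j$ the auxiliary capacity
$$\tau_j+U_s(e)+U_t(\bar e).\tag{9}$$
Let $X$ contain $s$ but not $t$. We claim that $\partial X$ has auxiliary capacity at least $1$. By Lemma 5, one of three cases applies.

- If $|\partial X|\ge\delta N$, the shared rates alone sum to at least $1$.
- If $X$ lifts, the walk started at the lift of $s$ must traverse $\partial\tilde X$. So the first two terms of (9) sum to at least $1$ over $\partial X$.
- If the complement lifts, the same argument applies to the walk from $t$. The links leaving the complement are the reverses of those in $\partial X$, so the first and third terms sum to at least $1$.

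By the max-flow min-cut theorem, there is a unit flow $f^{s,t}$ bounded by (9). Under $d\in\mathcal D_k$, the traffic on $e$ is then at most
$$k\tau_j+\sum_sU_s(e)+\sum_tU_t(\bar e)=k\tau_j+W_j.\qquad∎$$

*Proof of Theorem 2.* Consider one comb $(P,P',L)$. Let $U_a(e)$ be the expected number of traversals of $e$ in the first two phases. Since $\mathbb E|p|=R(R+1)/(2R+1)\le L/4+1/2$,
$$W_j\le\frac{mL}{4}\,\nu_j(P)+O(1).$$

The cells $pv+y$ are pairwise distinct modulo $\mathbb Zv'$. Hence each translate of $P'$ is used by at most one of the $2\Delta(2R+1)$ equally likely third phases. A link of type $j$ and its reverse occur $\nu_j(P')$ times in total among all translates of $P'$. So the third phase is covered by the shared rates
$$\tau_j=\frac{\nu_j(P')}{2\Delta L}.$$

Take $L=(\gamma/\mu)\sqrt{2k/m}$ and multiply by the probability $\mu/\Lambda$. Using $\mu^2=\gamma\gamma'\Delta$, the first comb in (7) contributes at most
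$$\frac{\sqrt{2mk}}{4\Lambda}\,\gamma\,\nu_j(P)+O(1)\ \text{ to } W_j,\qquad \frac{\sqrt{2mk}}{4\Lambda}\,\gamma'\nu_j(P')\ \text{ to } k\tau_j .$$
The second comb contributes the same with the two tracks exchanged. Sum over the grids, use (4), and increase the shared rates if necessary. We obtain a plan with
$$k\tau_j=\frac{c_j\sqrt{2mk}}{4\Lambda},\qquad W_j\le\frac{c_j\sqrt{2mk}}{4\Lambda}+O(1).$$
For $k\le\epsilon N^2$ with $\epsilon$ small, $\tau_j\ge1/(\delta N)$, and Lemma 4 gives the stated load. Equation (8) follows from Lemma 3 and Theorem 1. ∎

## Appendix C. Range of the Gap for Jump Networks

We use three classical facts about planar convex bodies $K,K'$.

- *Brunn–Minkowski* [9]: $\sqrt{|K+K'|}\ge\sqrt{|K|}+\sqrt{|K'|}$, with equality only for homothetic bodies.
- *Minkowski* [9]: the mixed area, defined by $|K+tK'|=|K|+2tA(K,K')+t^2|K'|$, satisfies $A(K,K')^2\ge|K||K'|$. Equality holds only for homothetic bodies.
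- *Gołąb* [10], with the equality case in [11]: the boundary of the unit ball of a planar norm has length at least $6$ in that norm. Equality holds only for an affine-regular hexagon.

*Proof of Theorem 3.* We must show that $\frac34|Z|\le\Gamma^2\le|Z|$ and identify the cases of equality.

(a) By (1) and Lemma 3, $Z$ is the Minkowski sum of the parallelograms
$$\gamma_{ij}[-v_i,v_i]+\gamma_{ji}[-v_j,v_j]\qquad(i<j,\ \gamma_{ij}>0).$$
Their areas are $4\gamma_{ij}\gamma_{ji}\Delta_{ij}$, so Brunn–Minkowski gives $\sqrt{|Z|}\ge\Gamma$. Equality forces the parallelograms to be homothetic, and then the jumps lie in two directions. Conversely, if they lie in two directions, (3) and (1) give $\Gamma^2\ge|Z|$.

(b) Let $K$ be the unit ball of the norm (5), and put $u_j=v_j/\lambda_j$. Each side of $K$ lies on a line $|\det(x,u_j)|=1$ for some $j$, so its side vector is $\pm\ell u_j$ with $\ell>0$. The triangle that this side spans with the origin has area $\ell/2$. The side has norm at most $\ell$, because $\|u_j\|\le1$.

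Summing over the sides and applying Gołąb's theorem gives $|K|\ge3$, with equality only if $K$ is an affine-regular hexagon. (This area bound is also [12, Corollary 5.2].) Mixed area is additive under Minkowski sums, so
$$A(K,Z)=\sum_j2c_j\max_{x\in K}|\det(x,v_j)|\le2\sum_jc_j\lambda_j=2\Gamma .$$
Hence $4\Gamma^2\ge|K||Z|\ge3|Z|$. If equality holds, then $K$ is an affine-regular hexagon and $Z$ is homothetic to it.

Conversely, suppose $Z=\sum_{i=1}^3[-w_i,w_i]$ with $w_1+w_2+w_3=0$. Put $\omega=|\det(w_1,w_2)|$, so that $|Z|=12\omega$. Each jump has the form $v_j=t_jw_i$, and $\sum_j c_j|t_j|=1$ within each of the three directions. The prices $\lambda_j=|t_j|\sqrt\omega$ are feasible and cost $3\sqrt\omega$. Thus $\Gamma^2\le\frac34|Z|$. ∎

## Appendix D. Asymptotics of the Cut-Based Bound

For a function $w$ on nodes, define
$$\mathrm{TV}(w)=\sum_{e=(x,y)}c_e\big(w(x)-w(y)\big)_+ .$$
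Let $w\ge0$ be supported on at most half of $V$, and let $\sigma:V\to[0,1]$ have sum at most $k$. Integrating the definition of $\kappa$ over the level sets of $w$ gives
$$\sum_x\sigma(x)w(x)\le\kappa(k)\,\mathrm{TV}(w).\tag{10}$$

Let $h(\xi)=\max_{x\in Z}\xi\cdot x$. By linear programming duality,
$$h(\xi)=\min_{q\in\mathbb R^m}\sum_jc_j\,\big|\xi\cdot v_j+q(b_j)-q(a_j)\big| .\tag{11}$$

**Lemma 6.** *For large $r$, there is a function $\phi_r$ from the nodes of $G$ to $[0,1]$, supported within distance $O(r)$ of the origin, such that:*

*(i) the set $Y_r=\{\phi_r=1\}$ has $m|Z|r^2+O(r)$ nodes;*

*(ii) $\mathrm{TV}(\phi_r)=2|Z|r+O(\sqrt r)$;*

*(iii) the sums of $\phi_r$ over any two classes differ by $O(\sqrt r)$.*

*Proof.* Write the sides of $Z$ as $\xi\cdot x=1$, so that $h(\xi)=1$. Choose minimizers $q_\xi$ in (11) with $q_{-\xi}=-q_\xi$. Define
$$\psi(x,a)=\max_\xi\big(\xi\cdot x+q_\xi(a)\big),\qquad \phi_r=\min\Big\{1,\frac{(r+\sqrt r-\psi)_+}{\sqrt r}\Big\}.$$
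We have $\psi(x,a)=\|x\|_Z+O(1)$, where $\|\cdot\|_Z$ is the norm with unit ball $Z$. This gives (i) and the bound on the support.

Fix a large constant $C$. Call a cell $x$ *regular* if $r+C\le\|x\|_Z\le r+\sqrt r-C$ and $x$ is at distance at least $C$ from the rays through the vertices of $Z$. There are $2|Z|r^{3/2}+O(r)$ regular cells. Near each of them, $\phi_r$ equals a constant minus $(\xi\cdot x+q_\xi(a))/\sqrt r$ for a single $\xi$.

By (11), the links indexed by a regular cell contribute exactly $1/\sqrt r$ to $\mathrm{TV}(\phi_r)$. The contributions of regular cells $x$ and $-x$ to a difference of class sums cancel, because $q_{-\xi}=-q_\xi$. Only $O(r)$ other cells contribute to either quantity, and each contributes $O(1/\sqrt r)$. This proves (ii) and (iii). ∎

*Proof of Lemma 1.* For the lower bound, choose $r\sim\sqrt{k/(m|Z|)}$ with $|Y_r|\le k$. Apply (10) to $w=\phi_r$ and $\sigma=\mathbf 1_{Y_r}$. This gives $\kappa(k)\ge(1-o(1))\,mr/2$, as required.

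For the upper bound, we claim that sets $Y$ of $M$ nodes in $G$ satisfy
$$c(\partial Y)\ge(2-o(1))\sqrt{|Z|M/m}\qquad\text{as } M\to\infty.\tag{12}$$
This suffices. In the definition of $\kappa$, a cut with at least $\delta N$ links has ratio $O(k/N)=o(\sqrt k)$. For any other $X$, Lemma 5 gives a set $Y$ in $G$ with $|Y|\ge|X|$ and the same cut capacity. If $|Y|\le k^{1/4}$, the ratio is $O(k^{1/4})$. Otherwise (12) bounds it by $(\frac12+o(1))\sqrt{mk/|Z|}$.

To prove (12), we may assume $c(\partial Y)=O(\sqrt M)$. Let $\chi_a$ be the indicator function of $\bigcup_{(x,a)\in Y}(x+[0,1)^2)$. Then
$$c(\partial Y)=\sum_jc_j\,\|\chi_{b_j}(\cdot+v_j)-\chi_{a_j}\|_{L^1}.$$
Summing along paths of $G$ shows that $\|\chi_a(\cdot+y)-\chi_b\|_{L^1}=O(\sqrt M)$ for all classes $a,b$ and bounded $y\in\mathbb Z^2$. The bound extends to bounded real $y$, where the left side is a convex combination of its values at neighboring integer vectors.

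Let $g_a$ be the convolution of $\chi_a$ with a smooth, compactly supported probability kernel dilated by $M^{1/4}$, and put $g=g_1$. The gradient of the dilated kernel has $L^1$ norm $O(M^{-1/4})$. Hence $\|\nabla g_a(\cdot+y)-\nabla g\|_{L^1}=O(M^{1/4})$ for bounded $y$. Integrating along $v_j$ gives
$$g_{b_j}(x+v_j)-g_{a_j}(x)=v_j\cdot\nabla g(x)+g_{b_j}(x)-g_{a_j}(x)+\rho_j(x),$$
with $\|\rho_j\|_{L^1}=O(M^{1/4})$.

Apply (11) at each $x$, with $\xi=\nabla g(x)$ and $q(a)=g_a(x)$. Since convolution does not increase $L^1$ norms,
$$c(\partial Y)\ge\int h(\nabla g)-O(M^{1/4}).$$
The sharp anisotropic Sobolev inequality, due to Gromov (see [13]), states that $\int h(\nabla g)\ge2\sqrt{|Z|}\,\|g\|_{L^2}$ for smooth compactly supported $g$ on $\mathbb R^2$.

Finally, $\|\chi_1\|_{L^1}=M/m+O(\sqrt M)$. A shift of length $O(M^{1/4})$ is a composition of $O(M^{1/4})$ bounded shifts, so $\|g-\chi_1\|_{L^1}=O(M^{3/4})$. Since $0\le g\le1$, we get $\|g\|_{L^2}^2=M/m+o(M)$, and (12) follows. ∎

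## Appendix E. Upper Bound for Non-Oblivious Routing

*Proof of Lemma 2.* Fix $d\in\mathcal D_k$, with row sums $\sigma$ and column sums $\sigma'$. By linear programming duality, its optimal load is the maximum of $\sum_{s,t}d_{s,t}\,\mathrm{dist}_\ell(s,t)$ over link lengths $\ell\ge0$ with $\sum_ec_e\ell_e=1$. Fix such an $\ell$.

Any two nodes are joined by a path of $O(N)$ links. The average length of the $N^2$ translates of such a path is $O(1/N)$. So the mean distance $\eta$ between two independent uniform nodes is $O(1/N)$.

For a uniform random node $\zeta$, put
$$u(x)=\big(\mathbb E\,\mathrm{dist}_\ell(x,\zeta)-4\eta\big)_+,\qquad u'(x)=\big(\mathbb E\,\mathrm{dist}_\ell(\zeta,x)-4\eta\big)_+ .$$
By Markov's inequality, each is supported on at most a quarter of the nodes. Also $\mathrm{dist}_\ell(s,t)\le u(s)+u'(t)+8\eta$. The dual objective is therefore at most $S+O(k/N)$, where $S=\sum_x(\sigma u+\sigma'u')(x)$.

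Apply (10) to $u$ with weights $\sigma$, to $u'$ with weights $\sigma'$, and to $u+u'$ with weights $\max(\sigma,\sigma')$. This gives
$$\frac{S}{\kappa(k)}+\frac{S}{\kappa(2k)}\le\mathrm{TV}(u)+\mathrm{TV}(u')+\mathrm{TV}(u+u').$$
For a link $e=(x,y)$, the three numbers $0$, $u(x)-u(y)$ and $u'(y)-u'(x)$ lie in $[-\ell_{\bar e},\ell_e]$. The pair $e,\bar e$ contributes $c_e$ times the sum of their pairwise distances to the right side. That contribution is at most $2c_e(\ell_e+\ell_{\bar e})$, so the right side is at most $2$.

By Lemma 1, $\kappa(2k)\sim\sqrt2\,\kappa(k)$ and $k/N=o(\kappa(k))$. Since $2/(1+1/\sqrt2)=4-2\sqrt2$, the lemma follows. ∎

## Appendix F. Bounds for General Periodic Networks

*Proof of the lower bound in Theorem 4.* Averaging a policy over translations does not increase its worst-case load, so we take a translation-invariant optimal policy. Choose $r\sim\sqrt{k/(2m|Z|)}$ with $|Y_r|\le k/2$. Let $d$ send one unit from each node of $Y_r$ to its translate by $t^*$. Let $F_e$ be the resulting traffic on link $e$.

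Let $i$ range over the $2n$ directed link types. Define $D_i$ and $D_i'$ to be the total descent and total ascent of $\phi_r$ along links of directed type $i$. By Lemma 6,
$$D_i-D_i'=O(\sqrt r),\qquad\sum_ic_iD_i=2|Z|r+O(\sqrt r).$$
Let $A_i$ be the largest $F_e$ among links of directed type $i$ that touch the support of $\phi_r$. Define $B_i$ in the same way for the translate of $\phi_r$ by $t^*$. Flow conservation, tested against these two functions, gives
$$\sum_iA_iD_i\ge|Y_r|,\qquad\sum_iB_iD_i'\ge|Y_r| .$$

Fix $i$. The translation that carries the link attaining $B_i$ to the link attaining $A_i$ has vector $-t^*+O(r)$. Let $d'$ be the corresponding translate of $d$. The sources of $d$ and $d'$ lie near $0$ and $-t^*$, respectively, and their sinks lie near $t^*$ and $0$. Hence $d+d'\in\mathcal D_k$, which gives $A_i+B_i\le c_i\theta^*$. Therefore
$$2|Y_r|\le\theta^*\sum_ic_i\max(D_i,D_i')=\theta^*\big(2|Z|r+O(\sqrt r)\big).$$
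So $\theta^*\ge(1-o(1))\,mr$, and $mr\sim\sqrt2\,\kappa(k)$ by Lemma 1. ∎

*Proof of the upper bound in Theorem 4.* By Sas's theorem [14], every planar convex body contains a quadrilateral with at least $2/\pi$ of its area. Take such a quadrilateral in $Z$. Because $Z$ is symmetric, its diagonals have the form $2x,2x'$ with $x,x'\in Z$. Its area is $2|\det(x,x')|$, so $|\det(x,x')|\ge|Z|/\pi$.

Let $z,z'$ be circulations within capacity whose drifts are $x,x'$. We use the sum-and-difference device familiar from Hu's two-commodity theorem [15]. The circulations $y=(z+z')/2$ and $y'=(z-z')/2$ satisfy
$$|y_j|+|y_j'|=\max(|z_j|,|z_j'|)\le c_j .$$
The determinant of their drifts has absolute value at least $|Z|/(2\pi)$.

Decompose $y$ and $y'$ into cycles on the node classes, following the sign of each coordinate. Discard the cycles of zero drift. The remaining cycles give two families of tracks with positive rates, which together respect the capacities. The rate-weighted sums of $v(P)$ over the two families are the drifts of $y$ and $y'$.

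Apply Lemma 3 to the vectors $v(P)$ of these tracks, with their rates as capacities. This gives a packing of some value $\Lambda$. By (3) and the triangle inequality, $\Lambda^2\ge4\cdot|Z|/(2\pi)$. Theorem 2 now gives
$$\theta^*\le\frac{\sqrt\pi}{2}\sqrt{\frac{mk}{|Z|}}+O(1),$$
and Lemma 1 completes the proof. ∎

## Appendix G. Optimal Load on the Honeycomb

*Proof of Theorem 5.* The lower bound follows from Theorem 4. For the upper bound we construct an escape plan. The automorphism $(x,\text{black})\leftrightarrow(-x,\text{white})$ preserves link types, so it suffices to describe the walk from a black node.

The *step* $v_i-v_j$ goes from one black node to another, forwards along a link of type $i$ and then backwards along a link of type $j$. Arrange the six steps cyclically as
$$v_1-v_2,\quad v_1-v_3,\quad v_2-v_3,\quad v_2-v_1,\quad v_3-v_1,\quad v_3-v_2 .$$
Each step is the sum of its two neighbors. Each of the six directed link types is used by exactly two steps, and these are neighbors.

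Let $R=\lceil\sqrt{k/12}\,\rceil$. Choose uniformly one of the $12$ ordered pairs of neighboring steps and an integer $p\in\{1,\dots,R\}$. Take the first step $p$ times, and then take the second step forever. Call the infinite part the *tail*. Each of these walks has probability $\tau=1/(12R)$, which we use as the shared rate.

Fix a directed link type, and let $w,w'$ be the two steps that use it. The initial parts of all the walks traverse links of this type $4\cdot R(R+1)/2$ times in total.

Write black nodes as $\alpha w+\beta w'$. The tails in direction $w$ start at the points $pw'$ and $p(w-w')$. They have distinct values of $\beta$, and they stay in the region $\alpha\ge0$, $1\le|\beta|\le R$. Likewise, the tails in direction $w'$ have distinct values of $\alpha$, and they stay in the region $\beta\ge0$, $1\le|\alpha|\le R$.

A link of the fixed type is determined by its black endpoint. It therefore lies on at most two tails, and it lies on two only if $1\le\alpha,\beta\le R$. The usage of this directed type in excess of the shared rate thus totals at most
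$$\tau\big(2R(R+1)+R^2\big)=\frac R4+\frac16 .$$

There are two classes and two directions for each link type, so $W_j\le R+2/3$. In the sparse regime, $\tau\ge1/(\delta N)$ eventually holds. Lemma 4 gives
$$\theta^*\le\frac{k}{12R}+R+\frac23=\sqrt{\frac k3}+O(1).\qquad∎$$
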